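# Linear Mode Connectivity of Deep Random Networks via Sparse First-Layer Swaps, at Width $\varepsilon^{-\Theta(d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent deep networks with Gaussian weights are known to be linearly connected modulo permutation, up to an error $\varepsilon$, once their width exceeds a tower of exponentials whose height grows with the depth. We show that a common width $\varepsilon^{-C^Ld}$ suffices, where $L$ is the number of hidden layers, $d$ is the input dimension and $C$ is absolute. This holds for every $1$-Lipschitz activation vanishing at the origin. The permutation swaps a vanishing fraction of the neurons of the first layer and leaves all other layers untouched. It makes the output almost affine along the whole segment and on all inputs, so one permutation serves all normalized data distributions and all convex Lipschitz losses. We also prove that such a guarantee requires width $\varepsilon^{-d/(2L+3)}$, even if every layer may be permuted. At each fixed depth, the optimal width is therefore $\varepsilon^{-\Theta(d)}$.

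## 1 INTRODUCTION AND RELATED WORK

Independent solutions of a deep learning problem can often be joined by a curve of low loss (Garipov et al., 2018; Draxler et al., 2018). Whether this curve can be a straight line determines whether two models can be merged by averaging their weights. We study how wide two random deep networks must be for this to be possible, and how much of them must be rearranged.

**Linear mode connectivity.** The *barrier* of a segment in parameter space is the largest excess of the loss over the linear interpolation of its endpoint values. Linear mode connectivity (LMC) asks for a small barrier (Frankle et al., 2020).

**Permutation invariance.** Reordering the neurons of a hidden layer preserves the function of a network, but changes the segment joining it to another network. Entezari et al. (2021) conjectured that LMC typically holds after a suitable reordering. Singh and Jaggi (2020) and Ainsworth et al. (2022) compute reorderings by pairing similar neurons.

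**Prior theoretical explanations.** For one random hidden layer, Entezari et al. (2021) obtain a barrier $\varepsilon$ at width about $\varepsilon^{-(2d+4)}$. The closest work to ours is Ferbach et al. (2024), who match neurons by optimal transport in every layer. Their Theorem 5.2 treats Gaussian networks of any depth, under the conditions $m_\ell\ge\tilde m_\ell$ on the widths, where

$$\tilde m_0=d,\qquad \tilde m_\ell=\tilde O(T_\ell/\varepsilon)^{\tilde m_{\ell-1}}$$

and $T_\ell$ depends on $\ell$ and $L$. This is already of order $\exp(\varepsilon^{-d})$ or more for two hidden layers, and each further layer adds an exponential. We know of no better published bound for this model. Their Theorem 5.3 shows that the transport rate behind the recursion is tight.

Later results concern other settings. Zhan et al. (2025) obtain a dimension-free rate in a shallow teacher-student model. Bürgin et al. (2026) study architectures whose permutation symmetry is broken. Ito et al. (2026) observe that wide trained networks can be merged without permutations after recalibration.

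**Permutations as free parameters.** We use the permutation to control the output rather than to pair similar neurons. This viewpoint has precedents. Benzing et al. (2022) experimentally choose permutations that align the segment between two initializations with a descent direction. Qiu and Suda (2020) and Cai et al. (2024) train a single network by permuting its weights. Our proof also uses classical tools: a Calderón-type integral over scales, amplification by the majority polynomial, the sampling of integral representations as in Barron (1993), and Gaussian conditioning as in Bolthausen (2014).

**Contributions.**

- In Section 3, we show that a randomly perturbed neuron can reproduce, on average, the failure of another neuron to interpolate linearly. The cost is polynomial in the accuracy and does not depend on the activation or the dimension. We use this to control the output of a deep network from its first layer.
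- In Section 4.1, we replace the tower of exponentials by $\varepsilon^{-C^Ld}$ for networks of constant width. The assumptions on the weights, activation, data and loss are those of Ferbach et al. (2024). The conclusion is uniform over the segment, the data and the loss, and only $o(m)$ neurons are moved.
- In Section 4.2, we prove that the exponent must be linear in $d$ for this uniform guarantee, whatever permutations are used.

## 2 PRELIMINARIES AND NOTATIONS

**Notations.** A network has input dimension $d$, output dimension $d'$ and $L\ge1$ hidden layers of width $m$:

$$z^1=W^1x,\qquad z^{\ell+1}=m^{-1/2}W^{\ell+1}\sigma(z^\ell),\qquad f(x)=z^{L+1}.$$

All weights of the two networks $A$ and $B$ are independent standard Gaussians. This is the model of Ferbach et al. (2024, Section 5.1) with the input divided by $\sqrt d$.

**Assumption 1.** The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

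**Assumption 2.** The data distribution satisfies $\mathbb E_P|x|^2\le1$. The loss $\mathcal L(\cdot,y)$ is convex and $1$-Lipschitz for every $y$.

Throughout, $t\in[0,1]$, $s=1-t$, and $|\cdot|$ is the Euclidean norm. Given permutations $\Pi=(\Pi_1,\dots,\Pi_L)$ of the hidden layers of $B$, let $f^\Pi_t$ be the network with weights $tW_A^\ell+s\Pi_\ell W_B^\ell\Pi_{\ell-1}^\top$, where $\Pi_0$ and $\Pi_{L+1}$ are identities. Define

$$\mathrm{Bar}_{P,\mathcal L}(\Pi)=\sup_t\ \mathbb E_P\big[\mathcal L(f_t^\Pi(x),y)-t\mathcal L(f_A(x),y)-s\mathcal L(f_B(x),y)\big],$$

$$D(\Pi)=\sup_{t\in[0,1],\,x\in\mathbb R^d}\frac{|f_t^\Pi(x)-tf_A(x)-sf_B(x)|}{1+|x|^2}.$$

The second quantity is the worst barrier under Assumption 2, up to a factor $2$:

$$D(\Pi)\le\sup_{P,\mathcal L}\mathrm{Bar}_{P,\mathcal L}(\Pi)\le2D(\Pi).\tag{1}$$

The upper bound follows from the Lipschitz property and convexity of the loss. For the lower bound, take a linear loss, and put mass $1/(1+|x|^2)$ at $x$ and the rest at $0$.

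**Preliminaries.** Constants $C$ and the meaning of "$m$ large" depend only on $L,d,d'$. Constants $C_q$ may also depend on $q$. Following Erdős et al. (2013), we write $X\prec Y$ if, for all $a,p>0$,

$$\mathbb P(|X|>m^aY)\le m^{-p}\qquad\text{for } m\ge m_0(a,p,L,d,d').$$

The threshold is uniform in $\sigma$, $t$, $x$ and neuron indices. This relation is transitive, and is stable under sums, products and maxima over polynomially many indices. We use three standard facts, in which $Y$ is measurable for the conditioning.

- **(F1)** If $X$ has conditional $L^q$ norm at most $C_qY$ for every $q$, then $X\prec Y$ (Markov's inequality).
- **(F2)** A sum of $n$ conditionally independent centered variables, each as in (F1), is $\prec\sqrt n\,Y$ (Marcinkiewicz–Zygmund inequality).
- **(F3)** A standard Gaussian $n\times n'$ matrix has operator norm at most $\sqrt n+\sqrt{n'}+u$ with probability at least $1-e^{-u^2/2}$.

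## 3 GENERAL STRATEGY: CONTROL FROM THE FIRST LAYER

Each hidden layer is split into a large *bulk* and a small set of *control* neurons. The output requests a correction from the last control neurons. To deliver it, they request corrections from the previous control neurons, and so on. The requests that reach the first layer are served by swaps.

### 3.1 Four elementary corrections

For a scalar or vector path $(h_t)$, define four *moves* at time $t$:

$$V(h)=(V_1,V_2,V_3,V_4)=\big(t(h_t-h_1),\ s(h_t-h_0),\ ts\,h_1,\ ts\,h_0\big).$$

The first two moves straighten a neuron with incoming weights $\alpha$ in $A$ and $\beta$ in $B$:

$$(t\alpha+s\beta)\cdot h_t-\alpha\cdot V_1-\beta\cdot V_2=t\,\alpha\cdot h_1+s\,\beta\cdot h_0.\tag{2}$$

The last two are needed to pass from one layer to the next.

### 3.2 Propagating the corrections through the activation

For $M\in\mathbb R^{4\times7}$ and vectors $G=(G_1,\dots,G_7)$, let $MG$ be the $4$-tuple with entries $\sum_aM_{ba}G_a$. Thus $\langle MG,V\rangle=\sum_{a,b}M_{ba}\,G_a\cdot V_b$.

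> **Lemma 3.1 (Imitation).** There is an absolute constant $\kappa\ge1$ with the following property. For each $\eta\in(0,\frac12]$ and $b\in\{1,2,3,4\}$, there is a random pair $(c,M)$ whose law depends only on $(\eta,b)$. It satisfies $c=(c_A,c_B)\in\mathbb R^2$, $|c|\le\eta^{-\kappa}$, $\|M\|_{L^q}\le C_q\eta^{-\kappa}$ for all $q$, and the estimate below.
>
> Let $\sigma$ satisfy Assumption 1, and let $h_0,h_t,h_1$ be vectors of any dimension with
> $$|h_0|,|h_1|\le H,\qquad|h_t-h_1|\le sH,\qquad|h_t-h_0|\le tH.\tag{3}$$
> Let $G_1,\dots,G_7$ be independent standard Gaussian vectors, independent of $(c,M)$. Put $z=(tG_1+sG_2)\cdot h_t$ and $\phi_v=\sigma((vG_3+(1-v)G_4)\cdot h_v)$ for $v\in\{0,t,1\}$. Then
> $$\Big\|\mathbb E\big[(tc_A+sc_B)\big(\sigma(z+\langle MG,V(h)\rangle)-\sigma(z)\big)\,\big|\,G_3,G_4\big]-V_b(\phi)\Big\|_{L^2}\le C\eta H+C\eta^{-2\kappa}\big||h_1|-|h_0|\big|.$$
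> Here $C$ is absolute and $C_q$ depends only on $q$.

**Discussion.** A neuron with weights $(G_1,G_2)$, perturbed by the moves of the previous layer, reproduces a move of the neuron with weights $(G_3,G_4)$. The two weight vectors need not be close. The perturbation selects, separately at each input, the event that the scalar endpoint pre-activations of the two neurons are close. This event is low-dimensional, which is why the cost is polynomial. The proof is in Appendix A.

### 3.3 Bulk network and control units

For $1\le\ell\le L$, set

$$K_\ell=m^{2^{-L-2}5^{1-\ell}},\qquad\Gamma=K_L^{1/16},\qquad T=\Gamma^{1/(300d)},\qquad\eta_\ell=T^{-(2\kappa+1)^{1-\ell}}.$$

Thus $K_{\ell-1}=K_\ell^5$, $\eta_1=1/T$ and $\eta_{\ell-1}=\eta_\ell^{2\kappa+1}$. Let

$$k_{L+1}=d',\qquad k_\ell=\big\lceil K_\ell\sqrt{mk_{\ell+1}}\big\rceil .$$

The ratio $k_\ell/(4K_1^2m)$ is at most the square root of $k_{\ell+1}/(4K_1^2m)$. Hence, for $m$ large,

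$$k_{\ell+1}\le k_\ell\le4K_1^2m\,(d'/m)^{2^{-L}}\le Cm/K_1^2.\tag{4}$$

Fix $k_\ell$ disjoint *units* in hidden layer $\ell$. A unit is a single neuron $j$ if $\ell\ge2$, and a pair of neurons $(j,j^*)$ if $\ell=1$. Let $J_\ell$ be the set of neurons in these units, and let the bulk $I_\ell$ be its complement. Let $J_{L+1}$ be the set of outputs.

For a neuron $i$ in layer $\ell+1\ge2$, let $\alpha_i,\beta_i\in\mathbb R^{I_\ell}$ be its incoming weights from the bulk, in $A$ and in $B$. In the first layer, $\alpha_i,\beta_i\in\mathbb R^d$ are the full incoming weights. Deleting all units gives the bulk features

$$h^0_t=x,\qquad h^\ell_t(x)=m^{-1/2}\Big(\sigma\big((t\alpha_n+s\beta_n)\cdot h_t^{\ell-1}(x)\big)\Big)_{n\in I_\ell}.$$

Write $V^\ell=V(h^\ell)$. Let $\mathcal B$ be the $\sigma$-field generated by the $\alpha_n,\beta_n$ of all bulk neurons.

Fix a $1/T$-net of $[0,1]\times\{|x|\le T^2\}$ with at most $CT^{4d}$ points. Let $Q_\ell$ be the orthogonal projection onto the span of the vectors $h_t^\ell(x)$, for $(t,x)$ in this net. It acts entrywise on tuples of vectors.

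> **Lemma 3.2.** Let $H_\ell$ be the smallest $H$ for which $h^\ell$ satisfies (3). Then $H_\ell\prec|x|$ and $|h_1^\ell|-|h_0^\ell|\prec m^{-1/2}|x|$. If $|x|\le T^2$, then $|V^\ell-Q_\ell V^\ell|\prec(1+|x|)/T$.

Each unit of layer $\ell$ draws a label $(b,n)$ uniformly in $\{1,2,3,4\}\times I_\ell$. Its task is to imitate move $b$ of the bulk neuron $n$. It is given a coefficient $c=(c_A,c_B)$ and an increment $\Delta=\Delta(t,x)$ as follows. All auxiliary draws are independent across units and independent of the weights.

**Units in layers $\ell\ge2$.** Draw $(c,M)$ from Lemma 3.1 with parameters $(\eta_\ell,b)$. Let $G=(\alpha_j,\beta_j,\alpha_n,\beta_n,G_5,G_6,G_7)$, where the last three vectors are fresh standard Gaussians. With $z=(t\alpha_j+s\beta_j)\cdot h_t^{\ell-1}$, set

$$\Delta=\sigma\big(z+\langle MG,Q_{\ell-1}U^{\ell-1}\rangle\big)-\sigma(z),$$

where $U^{\ell-1}$ is defined recursively by (5) below.

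**Units in the first layer.** If $b=1$, let $(y,y',\gamma)=(\alpha_n,\beta_n,1)$. If $b=3$, draw $\lambda$ uniformly in $[0,1]$ and let $(y,y',\gamma)=(\lambda\alpha_n,(\lambda+1/T)\alpha_n,T)$. In both cases, let $\mathcal E$ be the event that $|\alpha_j-y|$, $|\beta_j-y|$ and $|\beta_{j^*}-y'|$ are all at most $T^{-2}$. Set

$$c_A=\frac{\gamma\,\mathbf 1_{\mathcal E}}{\mathbb P(\mathcal E\mid y,y')}\,\mathbf 1\big\{|\alpha_n|,|\beta_n|\le4\sqrt{\log T}\big\},\qquad c_B=0,$$

$$\Delta=\sigma\big((t\alpha_j+s\beta_{j^*})\cdot x\big)-\sigma\big((t\alpha_j+s\beta_j)\cdot x\big).$$

The cases $b=2$ and $b=4$ are obtained from $b=1$ and $b=3$ by exchanging $(\alpha,t,c_A)$ with $(\beta,s,c_B)$.

In every layer, the *imitated moves* $U^\ell\in(\mathbb R^{I_\ell})^4$ are

$$U^\ell_{b,n}(t,x)=m^{-1/2}\,\mathbb E\big[(tc_A+sc_B)\Delta\ \big|\ \mathcal B,b,n\big].\tag{5}$$

> **Lemma 3.3.** For all $t,x$ and $\ell\le L$, we have $|U^\ell|\prec T\eta_\ell|x|$. If $|x|\le T^2$, then $|Q_\ell U^\ell-V^\ell|\prec\eta_\ell(1+|x|)$.

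### 3.4 Choosing the permutation

Going backwards, we give each $i\in J_{\ell+1}$ a *request* $r_i\in(\mathbb R^{I_\ell})^4$. Its intended pre-activation is

$$\hat z_i=(t\alpha_i+s\beta_i)\cdot h_t^\ell+\langle r_i,U^\ell\rangle.\tag{6}$$

In view of (2), each output neuron requests $r_i=-Q_L(\alpha_i,\beta_i,0,0)$.

Suppose the requests of $J_{\ell+1}$ are known. For a unit $j$ of layer $\ell$ with label $(b,n)$, put

$$\mu_j=\frac{4|I_\ell|}{k_\ell}\big(c_A\,r_{i,b,n},\ c_B\,r_{i,b,n}\big)_{i\in J_{\ell+1}}.$$

Let $w_j=(w^A_{ij},w^B_{ij})_{i\in J_{\ell+1}}$ collect the weights from neuron $j$ to $J_{\ell+1}$ in $A$ and in the unpermuted $B$. The unit is *on* if

$$0<|\mu_j|\le\tfrac13\qquad\text{and}\qquad w_j\cdot\mu_j>\vartheta_j|\mu_j|,$$

where $\vartheta_j>0$ solves $(2\pi)^{-1/2}e^{-\vartheta_j^2/2}=|\mu_j|$. Integrating over $w_j$ alone gives

$$\mathbb E_{w_j}[w_j\mathbf 1_{\rm on}]=\mu_j\mathbf 1\{|\mu_j|\le\tfrac13\}.\tag{7}$$

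If $\ell\ge2$, the unit requests $r_j=\mathbf 1_{\rm on}Q_{\ell-1}MG$, so that switching it on adds $\Delta$ to $\sigma(\hat z_j)$. If $\ell=1$, we swap the neurons $j$ and $j^*$ of $B$ exactly when the unit is on. This defines $\Pi_1$, and all other $\Pi_\ell$ are identities. None of these choices depends on $t$ or $x$.

> **Lemma 3.4.** For this $\Pi$ and every output $i$, we have $f^\Pi_t(x)_i-\hat z_i\prec K_L^{-1/4}|x|$.

Lemmas 3.2 to 3.4 are proved in Appendix B.

## 4 LMC FOR DEEP GAUSSIAN NETWORKS

### 4.1 Showing LMC with sparse first-layer swaps

> **Theorem 4.1.** There is an absolute constant $C_0$ such that the following holds for all $L,d,d'$, all $m\ge m_*(L,d,d')$, and every $\sigma$ satisfying Assumption 1. With probability at least $1-1/m$, there is a permutation $\Pi$ such that
> $$|f^\Pi_t(x)-tf_A(x)-(1-t)f_B(x)|\le m^{-1/(C_0^Ld)}\,(1+|x|^2)\qquad\forall t\in[0,1],\ \forall x\in\mathbb R^d.$$
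> It consists of disjoint swaps in the first hidden layer and moves at most $m^{1-2^{-L-2}}$ neurons.

The proof is in Appendix B.4. Combining the theorem with (1) bounds the loss.

> **Corollary 4.2.** Let $\varepsilon,\delta\in(0,1)$ and $m\ge\max\{m_*,\,1/\delta,\,(2/\varepsilon)^{C_0^Ld}\}$. With probability at least $1-\delta$, a single permutation of the first hidden layer satisfies $\mathrm{Bar}_{P,\mathcal L}(\Pi)\le\varepsilon$ for all $(P,\mathcal L)$ satisfying Assumption 2.

**Discussion.** For every $L\ge2$, this replaces the iterated exponential in Theorem 5.2 of Ferbach et al. (2024) by a polynomial in $1/\varepsilon$. For $L=1$, their bound is already polynomial and has a smaller exponent. Their statement fixes $t$, $P$ and $\mathcal L$ before the networks are drawn, whereas ours holds for all of them on one event.

Their lower bound is not contradicted, because it concerns the cost of matching the rows of two weight matrices. In our construction, almost every neuron of $A$ is averaged with an unrelated neuron of $B$. Approximate LMC of random networks therefore does not require their neurons to be aligned.

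### 4.2 Tightness of the exponent with respect to the input dimension

> **Theorem 4.3.** Fix $L,d,d'$. Let $\omega=m^{(2L+2)/d}$ and $\sigma(u)=\sin(\omega u)/(\omega\log m)$, which satisfies Assumption 1 for $m\ge3$. With probability tending to $1$ as $m\to\infty$, every choice $\Pi$ of permutations of all hidden layers satisfies
> $$D(\Pi)\ge m^{-(2L+3)/d}.$$

**Discussion.** The proof is in Appendix C. To guarantee $D(\Pi)\le\varepsilon$ for all activations and small $\varepsilon$, width $\varepsilon^{-d/(2L+3)}$ is necessary and width $\varepsilon^{-C_0^Ld}$ is sufficient. By (1), the same holds for the worst barrier, up to a factor $2$ in $\varepsilon$. The lower bound does not rule out better rates for a particular activation, or for a permutation tailored to one task.

## 5 DISCUSSION

At every fixed depth, the width needed for uniform LMC of Gaussian networks has the same form $\varepsilon^{-\Theta(d)}$ as for one hidden layer. The dependence of the exponent on depth remains open, since our two bounds differ by a factor exponential in $L$. We have not computed the threshold $m_*$.

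Our proof uses Gaussian weights and a common width. It does not cover trained networks, nor the sub-Gaussian and low-dimensional variants considered by Ferbach et al. (2024).

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. arXiv:2209.04836, 2022.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- F. Benzing et al. Random initialisations performing above chance and how to find them. arXiv:2209.07509, 2022.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- V. Bürgin, D. Herbst, Y.-W. E. Lin, S. Jegelka. Beyond structural symmetries: linear mode connectivity via neuron identifiability. arXiv:2606.04754, 2026.
- Y. Cai, G. Chen, Z. Qiao. Neural networks trained by weight permutation are universal approximators. arXiv:2407.01033, 2024.
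- F. Draxler, K. Veschgini, M. Salmhofer, F. Hamprecht. Essentially no barriers in neural network energy landscape. *ICML*, 2018.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296, 2021.
- L. Erdős, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, 2013.
- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024. arXiv:2310.19103.
- J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. *ICML*, 2020.
- T. Garipov et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.
- A. Ito, M. Yamada, D. Chijiwa, A. Kumagai. Do we really need permutations? Impact of model width on linear mode connectivity. *ICLR*, 2026.
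- Y. Qiu, R. Suda. Train-by-reconnect: decoupling locations of weights from their values. *NeurIPS*, 2020.
- S. P. Singh, M. Jaggi. Model fusion via optimal transport. *NeurIPS*, 2020.
- K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001, 2025.

## A PROOF OF THE IMITATION LEMMA

All constants in this appendix are absolute. Set $R=\eta^{-4}$.

### A.1 Background on Gaussian smoothing

Let $\sigma_v(u)=\mathbb E\sigma(u+\sqrt vN)$ with $N\sim\mathcal N(0,1)$. This function is $1$-Lipschitz, and satisfies $|\sigma_v-\sigma|\le\sqrt v$ and $|\sigma_v''|\le v^{-1/2}$.

Differentiating the Gaussian density in its variance gives, for $1\le k\le4$,

$$\partial_v^k\sigma_{av}(u)=v^{-k}\,\mathbb E\big[p_k(N)\,\sigma(u+\sqrt{av}N)\big],$$

where $p_k$ is a fixed polynomial with $\mathbb Ep_k(N)=0$. This derivative is therefore bounded by $C\sqrt a\,v^{1/2-k}$, and is $Cv^{-k}$-Lipschitz in $u$.

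Fix a smooth function $\psi$ supported in $[1,2]$ with $\int\psi(\tau)\tau^{-2}d\tau=1$. Then $\int\psi'(\tau)\tau^{-1}d\tau=1$. Define

$$S_a(u)=\int\sigma_{a\tau}(u)\frac{\psi'(\tau)}{\tau}\,d\tau,\qquad\Phi_a(v,u)=\int\sigma_{a(v+\tau)}(u)\,\psi^{(4)}(\tau)\,d\tau.$$

The bounds above, with four integrations by parts for $\Phi_a$, give

$$|S_a-\sigma|\le C\sqrt a,\qquad|S_a'|\le C,\qquad|S_a''|\le C/\sqrt a,\tag{8}$$

$$|\Phi_a(v,u)|\le C\sqrt a\,(1+v)^{-7/2},\qquad\mathrm{Lip}\,\Phi_a(v,\cdot)\le C(1+v)^{-4}.\tag{9}$$

Polar coordinates and integration by parts give

$$\frac1{\pi^2}\int_{\mathbb R^4}\Phi_a(|w|^2,u)\,dw=\int_0^\infty v\,\Phi_a(v,u)\,dv=\int\psi(\tau)\,\partial_\tau^2\sigma_{a\tau}(u)\,d\tau=-a\,\partial_aS_a(u).\tag{10}$$

The last step uses $a\partial_a\sigma_{a\tau}=\tau\partial_\tau\sigma_{a\tau}$.

### A.2 Available perturbations

Until Section A.5, assume that $0<t<1$ and $|h_0|=|h_1|=\rho>0$. The variables

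$$(Z_1,\dots,Z_5)=\rho^{-1}(G_1\cdot h_1,\ G_2\cdot h_0,\ G_5\cdot h_1,\ G_6\cdot h_1,\ G_7\cdot h_1)$$

are independent standard Gaussians, independent of $(G_3,G_4)$. Write $Z=(Z_1,\dots,Z_4)$.

Let $u$ be either $0$ or $u_*=G_3\cdot V_1+G_4\cdot V_2$. Let each of $g,g'$ be a fixed multiple of $G_3\cdot h_1$ or of $G_4\cdot h_0$, with coefficient in $[-2,2]$. By (2), a choice of $M$ turns $z+\langle MG,V(h)\rangle$ into

$$u+\rho(tZ_1+sZ_2)+ts\,\Lambda,\tag{11}$$

where $\Lambda$ is any prescribed linear combination of $\rho Z_1,\dots,\rho Z_5,g,g'$. The matrix $M$ depends only on the coefficients, and not on $t$, $h$ or $\sigma$.

A *recipe* is a finite signed mixture of such matrices. Its *value* is the same mixture of the quantities $\mathbb E[\sigma(z+\langle MG,V(h)\rangle)\mid G_3,G_4]$. Put $\tilde\sigma=S_{(Rts\rho)^2}$.

### A.3 Selecting the endpoints

We construct a recipe of total mass zero whose value $\mathrm{Sel}(u,g,g')$ satisfies

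$$\big\|\mathrm{Sel}(u,g,g')-(\sigma-\tilde\sigma)(u+tg+sg')\big\|_{L^2}\le C\rho/R.\tag{12}$$

Let $\nu=\lceil80\log R\rceil$ and $\delta=9^{-\nu}R^{-2}$. For $0\le k\le\nu$, let

$$y^k=\rho^{-1}\big(g,\ g',\ \sqrt{k/\nu}\,g,\ \sqrt{k/\nu}\,g'\big).$$

Draw an auxiliary $\xi\sim\mathcal N(0,I_4)$, and use in (11)

$$\Lambda=\sqrt\lambda\,\rho\,\big(\delta^{-1}\xi\cdot(Z-y^k)+\sqrt\tau Z_5\big).$$

Given $Z,G_3,G_4$, the term $ts\Lambda$ is a centered Gaussian of variance $a(|Z-y^k|^2/\delta^2+\tau)$, where $a=\lambda(ts\rho)^2$.

Mix over $\tau$ with weight $\pi^{-2}\delta^{-4}\psi^{(4)}(\tau)\,d\tau$, which has mass zero. Let $\varphi$ be the standard Gaussian density on $\mathbb R^4$, and put $\bar u=u+tg+sg'$. After substituting $Z=y^k+\delta w$, the value is

$$\frac1{\pi^2}\int\varphi(y^k+\delta w)\,\Phi_a\big(|w|^2,\ \bar u+\rho\delta(tw_1+sw_2)\big)\,dw=-\varphi(y^k)\,a\partial_aS_a(\bar u)+O\big(\delta(\sqrt a+\rho)\big).$$

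Here we used (9), (10), the fact that $\varphi$ is bounded and Lipschitz, and the integrability of $|w|(1+|w|^2)^{-7/2}$ on $\mathbb R^4$.

Next mix over $\lambda\in[R^{-2},R^2]$ with weight $d\lambda/\lambda$. The value becomes

$$\varphi(y^k)\,\big(S_{(ts\rho/R)^2}-\tilde\sigma\big)(\bar u)+O(\delta R\rho).\tag{13}$$

It remains to remove the factor $\varphi(y^k)$. It equals $(2\pi)^{-2}\theta^{\nu+k}$, where $\theta=\exp(-(g^2+g'^2)/(2\nu\rho^2))$. Consider the majority polynomial

$$\chi(\theta)=\sum_{i=\nu}^{2\nu}\binom{2\nu}{i}\theta^i(1-\theta)^{2\nu-i}=\sum_{k=0}^\nu\chi_k\theta^{\nu+k}.$$

Expanding the powers of $1-\theta$ shows that $\sum_k|\chi_k|\le9^\nu$. Chernoff's bound and $e^{1/40}-1\le1/39$ give

$$0\le1-\chi(\theta)\le\exp\Big(\frac{2\nu(1-\theta)}{39}-\frac\nu{40}\Big)\le R^{-2}\exp\Big(\frac{g^2+g'^2}{39\rho^2}\Big).$$

The variables $g/\rho$ and $g'/\rho$ are centered Gaussians of variance at most $4$. Since $16/39<1/2$, Cauchy–Schwarz gives $\|1-\chi(\theta)\|_{L^2}\le CR^{-2}$.

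Sum (13) over $k$ with weights $(2\pi)^2\chi_k$. By (8), the result differs from $(\sigma-\tilde\sigma)(\bar u)$ by at most

$$C\rho\,\big(R^{-1}+(1-\chi(\theta))R+9^\nu\delta R\big).$$

This proves (12). The mixing weights have total variation at most $R^C$, and $|M|\le R^C(1+|\xi|)$.

### A.4 Restoring the smooth part

Let $v\in\{0,\,u,\,ts(g'-g)\}$. By (11), the pre-activation $v+\rho(tZ_1+sZ_2)+tsR\sqrt\tau\rho Z_5$ is available. Mixing it with weight $\psi'(\tau)\,d\tau/\tau$ gives a recipe of mass one, with value

$$\hat\sigma(v)=\mathbb E_Z\,\tilde\sigma\big(v+\rho(tZ_1+sZ_2)\big).$$

We claim that

$$\Psi(u,g,g')=t\big[\sigma(u+tg+sg')-\sigma(g)\big]$$

is approximated within $C\eta^2H$ in $L^2$ by

$$t\big[\mathrm{Sel}(u,g,g')-\mathrm{Sel}(0,g,g)\big]+t\big[\hat\sigma(u)-\hat\sigma(0)\big]+(t+s)\big[\hat\sigma(ts(g'-g))-\hat\sigma(0)\big].\tag{14}$$

By (12), it is enough to bound

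$$E=t\big[\tilde\sigma(u+tg+sg')-\tilde\sigma(g)\big]-t\big[\hat\sigma(u)-\hat\sigma(0)\big]-\big[\hat\sigma(ts(g'-g))-\hat\sigma(0)\big].$$

Put $g_*=\rho+|g|+|g'|$ and $X=g_*+|u|/(ts)$. By (3), $\|X\|_{L^4}\le CH$. Since $\tilde\sigma$ and $\hat\sigma$ are $C$-Lipschitz,

$$|E|\le C\,ts\,X.$$

For a second bound, use $|\tilde\sigma''|\le C/(Rts\rho)$. Replacing $\hat\sigma$ by $\tilde\sigma$ costs at most $C\rho^2/(Rts\rho)$. Up to errors of at most $Cg_*X/(Rts\rho)$, Taylor's formula gives

$$\tilde\sigma(u+tg+sg')-\tilde\sigma(u)\approx\tilde\sigma'(0)(tg+sg'),\qquad\tilde\sigma(g)-\tilde\sigma(0)\approx\tilde\sigma'(0)g,$$

$$\tilde\sigma(ts(g'-g))-\tilde\sigma(0)\approx\tilde\sigma'(0)\,ts(g'-g).$$

The linear terms cancel in $E$, because $t(tg+sg'-g)=ts(g'-g)$. Hence

$$|E|\le\frac{Cg_*X}{Rts\rho}.$$

The geometric mean of the two bounds is $CX\sqrt{g_*/(R\rho)}$. Its $L^2$ norm is at most $CHR^{-1/2}=C\eta^2H$, which proves the claim.

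### A.5 Proof of Lemma 3.1

Take $g=G_3\cdot h_1$. For $b=1$, identity (2) gives $V_1(\phi)=\Psi(u_*,g,G_4\cdot h_0)$. For $b=3$, we use $\sigma(0)=0$ to get

$$\frac1\eta\int_0^1\Psi\big(0,\lambda g,(\lambda+\eta)g\big)\,d\lambda=\frac t\eta\Big(\int_1^{1+s\eta}-\int_0^{s\eta}\Big)\sigma(\lambda g)\,d\lambda=ts\,\sigma(g)+O(\eta|g|).\tag{15}$$

So (14), or its integral as in (15), approximates $V_b(\phi)$ within $C\eta H$. The cases $b=2,4$ follow by exchanging the two endpoints.

In each case, the approximation is $t$ times the value of one recipe plus $s$ times the value of another. Both recipes have mass zero, so subtracting $\sigma(z)$ does not change their values. Sample the mixing parameters in proportion to the absolute values of their weights, with $\xi$ still Gaussian, and let $c$ carry the signs and the total weight. This gives a pair $(c,M)$ with the required bounds, for an absolute $\kappa$.

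It remains to treat the excluded cases.

- If $ts=0$, then $V(h)=0$ and $V(\phi)=0$.
- If $\rho=0$, then $g=g'=0$, the selection recipes have value $0$, and $\hat\sigma=\sigma$. So (14) is exact.
- If $e=\big||h_1|-|h_0|\big|>0$, choose $h_0'$ with $|h_0'|=|h_1|$ and $|h_0'-h_0|=e$. Set $h_t'=h_t+s(h_0'-h_0)$. The triple $(h_0',h_t',h_1)$ satisfies (3) with $2H$. Its moves differ from $V(h)$ by $O(e)$, so passing to it changes the expression in the lemma by at most $C\eta^{-2\kappa}e$ in $L^2$. ∎

## B PROOF OF LMC FOR DEEP GAUSSIAN NETWORKS

### B.1 Proof of Lemma 3.2

Let $\Omega$ be the event that all weight matrices have operator norm at most $3\sqrt m$. By (F3), $\mathbb P(\Omega^c)\le Ce^{-m/2}$. On $\Omega$, induction on $\ell$ gives

$$|h_t^\ell(x)|\le C|x|,\qquad|h_t^\ell(x)-h_{t'}^\ell(x')|\le C\big(|x-x'|+|t-t'||x|\big).$$

This bounds $H_\ell$. Comparing $(t,x)$, $(0,x)$ and $(1,x)$ with their nearest net points bounds $V^\ell-Q_\ell V^\ell$.

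Given the lower layers, $|h_1^\ell|$ has the law of $m^{-1/2}|\sigma(\rho N)|$, where $\rho=|h_1^{\ell-1}|$ and $N$ is standard Gaussian in $\mathbb R^{I_\ell}$. This is a $\rho m^{-1/2}$-Lipschitz function of $N$. By Gaussian concentration, its deviation from its mean is $\prec\rho m^{-1/2}$. The mean is a $1$-Lipschitz function of $\rho$, and the same function appears for $h_0^\ell$. Induction from $h_0^0=h_1^0=x$ concludes. ∎

### B.2 Proof of Lemma 3.3

We use induction on $\ell$. Fix $b$ and condition on the bulk layers below $\ell$. The variables

$$X_n=\sqrt m\,(U^\ell-V^\ell)_{b,n},\qquad n\in I_\ell,$$

are then i.i.d., since $X_n$ depends only on $(\alpha_n,\beta_n)$.

**First layer.** By symmetry, take $b\in\{1,3\}$. On $\mathcal E$,

$$\Delta=\sigma((ty+sy')\cdot x)-\sigma(y\cdot x)+O(T^{-2}|x|).$$

Suppose $|\alpha_n|,|\beta_n|\le4\sqrt{\log T}$. Using (15) with $\eta=1/T$ when $b=3$, we obtain $|X_n|\le C(|x|+|\alpha_n\cdot x|)/T$.

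Otherwise $U^1_{b,n}=0$. This case has probability at most $CT^{-4}$, because $\mathbb Ee^{|\alpha_n|^2/4}=2^{d/2}$. Also $\|\sqrt mV^1_{b,n}\|_{L^q}\le C_q|x|$. Cauchy–Schwarz therefore gives

$$\|X_n\|_{L^2}\le C|x|/T,\qquad\|X_n\|_{L^q}\le C_q|x|.$$

In particular, $|U^1|\prec|x|=T\eta_1|x|$.

**Later layers.** The tuple $G$ is standard Gaussian and independent of $(c,M)$ and of the lower bulk layers. Hence

$$\|\sqrt m\,U^\ell_{b,n}\|_{L^q}\le C_q\eta_\ell^{-2\kappa}|U^{\ell-1}|,\qquad\|\sqrt m\,V^\ell_{b,n}\|_{L^q}\le C_qH_{\ell-1}.$$

Since $\eta_\ell^{-2\kappa}\eta_{\ell-1}=\eta_\ell$, (F1) gives $|U^\ell|\prec T\eta_\ell|x|$.

Now let $|x|\le T^2$. Replace $Q_{\ell-1}U^{\ell-1}$ by $V^{\ell-1}$ in $\Delta$ using the Lipschitz property of $\sigma$, and apply Lemma 3.1. This gives

$$\|X_n\|_{L^2}\le C\eta_\ell H_{\ell-1}+C\eta_\ell^{-2\kappa}\Big(\big||h_1^{\ell-1}|-|h_0^{\ell-1}|\big|+|Q_{\ell-1}U^{\ell-1}-V^{\ell-1}|\Big)\prec\eta_\ell(1+|x|).$$

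**Summing over the bulk.** In both cases, for $|x|\le T^2$, (F2) applied to the centered variables $X_n^2$ yields

$$\frac1m\sum_nX_n^2\prec\eta_\ell^2(1+|x|)^2+m^{-1/2}T^2|x|^2.$$

As $T^8\le m$, we have $m^{-1/2}T^2\le T^{-2}\le\eta_\ell^2$. Thus $|U^\ell-V^\ell|\prec\eta_\ell(1+|x|)$. Finally,

$$|Q_\ell U^\ell-V^\ell|\le|U^\ell-V^\ell|+|Q_\ell V^\ell-V^\ell|,$$

and Lemma 3.2 bounds the last term. ∎

### B.3 Proof of Lemma 3.4

Let $z_i$ be the true pre-activations in $f_t^\Pi$. In the first layer, set $\hat z_j=z_j$.

**Step 1: crude bounds.** Let $\mathcal G_\ell$ be generated by $\mathcal B$ and the requests of $J_{\ell+1}$. These requests do not use the incoming weights, the outgoing weights or the auxiliary draws of the units of layer $\ell$. Given $\mathcal G_\ell$, those units are therefore i.i.d.

Every coefficient satisfies $|c|\le\Gamma$. For $\ell\ge2$, this follows from $\eta_\ell^{-\kappa}\le T$. For $\ell=1$ and $c\neq0$, the three balls defining $\mathcal E$ lie within distance $12\sqrt{\log T}$ of the origin. Each has Gaussian measure at least $T^{-2d-72}/C$, so $|c|\le CT^{6d+217}\le\Gamma$.

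The projection $Q_\ell$ has rank at most $CT^{4d}$, and is independent of each Gaussian vector to which it is applied in a request. Each projected vector thus has norm $\prec T^{2d}$, and every request satisfies $|r_i|\prec T^{2d+1}\le\Gamma$.

Given $\mathcal G_\ell$, the variables $\Delta$ and $\sigma(\hat z_j)$ of layer $\ell$ have $L^q$ norms at most $C_qY$ with $Y\prec\Gamma|x|$. For $\ell=1$, take $Y=|x|$. For $\ell\ge2$, Lemmas 3.2 and 3.3 allow us to take

$$Y=|h_t^{\ell-1}|+T\Big(T^{2d}+\max_{n\in I_\ell}\big(|Q_{\ell-1}\alpha_n|+|Q_{\ell-1}\beta_n|\big)\Big)|U^{\ell-1}|\prec T^{2d+2}|x|.$$

**Step 2: the units serve the requests.** For $i\in J_{\ell+1}$, let $m^{-1/2}X_{ij}$ be the contribution of unit $j$ to neuron $i$, computed with the pre-activations $\hat z$. For $\ell\ge2$, this means $X_{ij}=(tw^A_{ij}+sw^B_{ij})\sigma(\hat z_j)$. For $\ell=1$, it is the sum over the two interpolated neurons of the unit.

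If the unit were always off, its contribution would have mean zero. By (7),

$$\mathbb E[X_{ij}\mid\mathcal G_\ell]=\mathbb E\big[(t\mu^A_{ij}+s\mu^B_{ij})\,\Delta\,\mathbf 1\{|\mu_j|\le\tfrac13\}\ \big|\ \mathcal G_\ell\big],\tag{16}$$

where $\mu^A_{ij},\mu^B_{ij}$ are the coordinates of $\mu_j$.

To check (16) for $\ell=1$, take $b\in\{1,3\}$ by symmetry. The swap changes the coefficient of $w^A_{ij}$ by $t\Delta$. The term in $w^B_{ij}$ has mean zero because $\mu^B_{ij}=0$. The outgoing weights of $j^*$ are centered and independent of the swap.

Without the indicator, the right side of (16) equals $\sqrt m\,k_\ell^{-1}\langle r_i,U^\ell\rangle$, by (5) and the uniform choice of $(b,n)$. To control the indicator, note that

$$\mathbb E\big[|\mu_j|^2\mid\mathcal G_\ell\big]\le\frac{4m\Gamma^2}{k_\ell^2}\sum_i|r_i|^2\prec\frac{\Gamma^4}{K_\ell^2}.$$

Hölder's inequality then gives

$$\mathbb E\big[|\mu_j||\Delta|\mathbf 1\{|\mu_j|>\tfrac13\}\mid\mathcal G_\ell\big]\le\sqrt3\,\mathbb E\big[|\mu_j|^{3/2}|\Delta|\mid\mathcal G_\ell\big]\prec\Gamma^4K_\ell^{-3/2}|x|.$$

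By (F2) and (4), the deviation of $m^{-1/2}\sum_jX_{ij}$ from its conditional mean is $\prec\Gamma|x|/K_1$. Since $k_\ell\le2K_\ell\sqrt{mk_{\ell+1}}$ and $\Gamma\le K_\ell^{1/16}$, we conclude that

$$k_{\ell+1}^{-1/2}\,\Big|\Big(m^{-1/2}\sum_jX_{ij}-\langle r_i,U^\ell\rangle\Big)_{i\in J_{\ell+1}}\Big|\prec\big(\Gamma^4K_\ell^{-1/2}+\Gamma K_1^{-1}\big)|x|\prec K_\ell^{-1/4}|x|.\tag{17}$$

**Step 3: weights that the permutation does not use.** For every neuron $i$ of a layer $\ell+1\ge2$, generate its weights as

$$\alpha_i=Q_\ell\alpha_i'+(\mathrm{Id}-Q_\ell)\alpha_i'',$$

with independent standard Gaussians $\alpha_i',\alpha_i''$, and likewise for $\beta_i$. This gives the correct joint law, since $Q_\ell$ depends only on lower layers.

At net points, $h^\ell_t(x)$ lies in the range of $Q_\ell$, so the doubly primed vectors do not affect $h^{\ell+1}_t(x)$ there. By induction, no $Q_\ell$ depends on any doubly primed vector. Requests use the vectors $\alpha_i,\beta_i$ of layer $\ell+1$ only through their images under $Q_\ell$. So $\Pi$ does not depend on the doubly primed vectors either. Nor does it use the weights from $J_\ell$ to $I_{\ell+1}$.

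Consequently, the doubly primed vectors of layer $\ell+1$ and the weights from $J_\ell$ to $I_{\ell+1}$ remain standard Gaussian given $\Pi$ and all weights up to layer $\ell$.

Let $\bar h^\ell=m^{-1/2}(\sigma(z_n))_{n\in I_\ell}$ be the true bulk features. Apply Cauchy–Schwarz to the primed part and (F1) to the doubly primed part. For every $i$ in layer $\ell+1$, this gives

$$(t\alpha_i+s\beta_i)\cdot(\bar h^\ell-h_t^\ell)\prec T^{2d}\,|\bar h^\ell-h_t^\ell|.\tag{18}$$

**Step 4: propagating the errors.** Define

$$e_\ell=k_\ell^{-1/2}\big|(z_j-\hat z_j)_{j\in J_\ell}\big|+|\bar h^\ell-h_t^\ell|,$$

omitting the second term when $\ell=L+1$. We have $e_1=0$.

For $n\in I_{\ell+1}$, the difference $z_n-(t\alpha_n+s\beta_n)\cdot h_t^\ell$ is the sum of the left side of (18) and the input received from $J_\ell$. By Step 3, this input is conditionally a centered Gaussian. By Step 1 and (4), its standard deviation is at most

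$$m^{-1/2}\big|(\sigma(z_j))_{j\in J_\ell}\big|\prec K_1^{-1}\big(\Gamma|x|+e_\ell\big).$$

Therefore $|\bar h^{\ell+1}-h_t^{\ell+1}|\prec T^{2d}e_\ell+\Gamma|x|/K_1$.

For $i\in J_{\ell+1}$, the difference $z_i-\hat z_i$ has three terms. Two are bounded in (17) and (18). The third vanishes for $\ell=1$, and otherwise equals

$$m^{-1/2}\sum_{j\in J_\ell}(tw^A_{ij}+sw^B_{ij})\big(\sigma(z_j)-\sigma(\hat z_j)\big).$$

By (F3) and (4), the matrices $(w^A_{ij})$ and $(w^B_{ij})$ have operator norms $\prec\sqrt{k_\ell}$. The contribution of this term to $e_{\ell+1}$ is thus $\prec k_\ell(mk_{\ell+1})^{-1/2}e_\ell\le2K_\ell e_\ell$.

Altogether,

$$e_{\ell+1}\prec K_\ell\,e_\ell+K_\ell^{-1/4}|x|.$$

Since $K_{\ell-1}=K_\ell^5$, induction gives $e_{\ell+1}\prec K_\ell^{-1/4}|x|$. The case $\ell=L$ is the lemma. ∎

### B.4 Proof of Theorem 4.1

Let $E=Q_LU^L-V^L$. If $|x|\le T^2$, Lemma 3.3 gives $|E|\prec\eta_L(1+|x|)$. If $|x|>T^2$, Lemmas 3.2 and 3.3 give $|E|\prec T|x|\le|x|^2/T$. In both cases, $|E|\prec\eta_L(1+|x|^2)$.

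For an output $i$, equations (2) and (6) give

$$\hat z_i=t\,\alpha_i\cdot h_1^L+s\,\beta_i\cdot h_0^L-\alpha_i\cdot E_1-\beta_i\cdot E_2.$$

The vectors $\alpha_i,\beta_i$ are independent of $E$. By (F1) and Lemma 3.4,

$$f_t^\Pi(x)_i-t\,\alpha_i\cdot h_1^L(x)-s\,\beta_i\cdot h_0^L(x)\prec\eta_L(1+|x|^2).$$

Apply this also at $t=1$ and $t=0$, where $f_t^\Pi$ equals $f_A$ and $f_B$. We obtain

$$|f_t^\Pi(x)-tf_A(x)-sf_B(x)|\prec\eta_L(1+|x|^2).\tag{19}$$

By a union bound, (19) holds simultaneously on an $m^{-2}$-net of $[0,1]\times\{|x|\le m\}$ of polynomial size. On the event $\Omega$ of Section B.1, the left side of (19) is $Cm^{3/2}$-Lipschitz on this domain. On $\Omega$ it is also at most $C\sqrt m|x|$ everywhere, which is at most $C|x|^2/\sqrt m$ for $|x|>m$. Hence $D(\Pi)\prec\eta_L$.

Now $\eta_L=m^{-a}$, where

$$1/a=4800\,d\cdot2^{L+2}\,5^{L-1}(2\kappa+1)^{L-1}.$$

For $m$ large, we therefore have $D(\Pi)\le m^{-a/2}$ with probability at least $1-1/m$. Moreover, $2/a\le C_0^Ld$ for an absolute constant $C_0$.

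By (4), the permutation moves at most $2k_1\le Cm^{1-2^{-L-1}}\le m^{1-2^{-L-2}}$ neurons. The existence of such a permutation is an event of the weights alone, so the auxiliary randomness can be discarded. ∎

## C PROOF OF THE LOWER BOUND

We prove Theorem 4.3. It suffices to consider one output coordinate. Put $\zeta=1/\log m$, and associate with each network $f$ the rescaled function $F(\xi)=\omega\zeta^{-L}f(\xi/\omega)$. Norms and inner products of functions are taken in $L^2(p)$, where $p$ is the density of $\mathcal N(0,\omega^2I_d)$. Write $e_w(\xi)=\sin(w\cdot\xi)$.

**Step 1: the endpoints.** The function $F$ is a network with the same weights as $f$, whose activation in layer $\ell$ is $\zeta^{1-\ell}\sin(\zeta^{\ell-1}u)$. In the first layer this is $\sin u$. In later layers it is bounded by $|u|$ and differs from $u$ by at most $\zeta^2|u|^3$.

Conditioning layer by layer shows that the pre-activations of $F_A$ and $F_B$ beyond the first layer have sixth moments at most $C$, uniformly in $\xi$. Replacing the later activations by the identity therefore gives

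$$\mathbb E\Big\|F_A-\sum_ic_ie_{\alpha_i}\Big\|^2+\mathbb E\Big\|F_B-\sum_ic_i'e_{\beta_i}\Big\|^2\le C\zeta^4.$$

Here $\alpha_i,\beta_i$ are the first-layer weights, $c=m^{-L/2}W_A^{L+1}\cdots W_A^2$, and $c'$ is the same product for $B$. Given the layers above the second, the $c_i$ are i.i.d. $\mathcal N(0,v/m)$, with $v\to1$ in probability. The same holds for $c'$.

Let $\mathcal A$ be the event on which the following four properties hold.

1. Both remainders above have norm at most $\zeta$.
2. $|c|\le2$ and $|c'|\le2$.
3. At least $0.6m$ indices satisfy $|c_i|\ge1/(2\sqrt m)$.
4. The $4m$ points $\pm\alpha_i,\pm\beta_i$ are at mutual distances at least $(\log m)/\omega$.

Then $\mathbb P(\mathcal A)\to1$. The third property uses $\mathbb P(|N|\ge\frac12)>0.61$ for a standard Gaussian $N$. The fourth fails with probability at most $Cm^2(\log m/\omega)^d$.

We have

$$\langle e_w,e_{w'}\rangle=\tfrac12\big(e^{-\omega^2|w-w'|^2/2}-e^{-\omega^2|w+w'|^2/2}\big).$$

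On $\mathcal A$, the Gram matrix of the $2m$ functions $e_{\alpha_i},e_{\beta_i}$ is thus within $2me^{-(\log m)^2/2}\le\zeta$ of $\frac12\mathrm{Id}$ in operator norm.

**Step 2: a necessary condition.** Suppose that $\mathcal A$ holds, and that the midpoint $F=F^\Pi_{1/2}$ satisfies

$$\big\|F-\tfrac12(F_A+F_B)\big\|\le\zeta.\tag{20}$$

The estimate on the Gram matrix gives $\|F\|\le2$ and $\sum_i(\langle F,e_{\alpha_i}\rangle-c_i/4)^2\le C\zeta^2$. For $m$ large, the third property then implies

$$\|F\|\le2\quad\text{and}\quad|\langle F,e_{\alpha_i}\rangle|\ge\frac1{16\sqrt m}\ \text{ for at least } m/2 \text{ indices } i.\tag{21}$$

**Step 3: counting permutations.** Fix a deterministic $\Pi$. The permuted network $B$ is still Gaussian and independent of $A$. Condition on all weights of the midpoint network. This fixes $F$, and the $\alpha_i$ become independent Gaussians with covariance $I_d/2$. Their densities are at most $1$.

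If $\|F\|\le2$, Plancherel's identity gives

$$\int_{\mathbb R^d}\langle F,e_w\rangle^2\,dw\le(2\pi)^d\int F^2p^2\le C\omega^{-d}.$$

By Markov's inequality, each index satisfies the inequality in (21) with conditional probability at most $Cm\omega^{-d}=Cm^{-2L-1}$, independently of the others. So (21) has probability at most $2^m(Cm^{-2L-1})^{m/2}$.

There are at most $m^{Lm}$ choices of $\Pi$. The probability that one of them satisfies (21) is therefore at most $(4C/m)^{m/2}$, which tends to $0$.

With probability tending to $1$, (20) thus fails for every $\Pi$. Undoing the rescaling, with $x\sim\mathcal N(0,I_d)$,

$$\frac{\zeta^{L+1}}\omega\le\Big(\mathbb E_x\big|f^\Pi_{1/2}(x)-\tfrac12f_A(x)-\tfrac12f_B(x)\big|^2\Big)^{1/2}\le C\,D(\Pi).$$

Since $\omega=m^{(2L+2)/d}$ and $\zeta=1/\log m$, this gives $D(\Pi)\ge m^{-(2L+3)/d}$ for $m$ large. ∎
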